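# Distribution-Weighted Combination Is Hard to Approximate Within Every Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-source adaptation, a learner holds $p$ distributions and, for each one, a predictor with loss at most $\epsilon$ on it. Mansour, Mohri and Rostamizadeh (2008) used Brouwer's theorem to show that a single distribution-weighted combination of the predictors achieves essentially the same loss on every mixture of the sources. Whether its weights can be found efficiently has remained open.

We show that this guarantee cannot be approximated within *any constant factor*. For every $C$, finding weights with loss at most $C\epsilon$, under the absolute or the logarithmic loss, is at least as hard as approximately satisfying most gates of a generalized circuit. It is therefore PPAD-hard under the "PCP for PPAD" hypothesis, whose proof has recently been reported. The same holds for finding prices in a Leontief exchange economy at which demand is at most $C$ times supply.

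The main tool converts a $C$-approximate weight vector into a stationary process that carries only $O(\log C)$ bits through each step. We design instances in which every such process must predict its own output, and read a fixed point off its predictions.

## 1 Introduction

We study the problem of combining predictors trained on different domains. We are given distributions $D_1,\dots,D_p$ on a finite set $\mathcal X$, a common target function, and predictors $h_1,\dots,h_p$ with $\mathcal L(D_k,h_k)\le\epsilon$, where $\mathcal L$ is the expectation of a convex loss. For a probability vector $z$ and $\eta\ge0$, the *distribution-weighted combination* is

$$
h_z^\eta(x)=\sum_{k=1}^p\frac{z_kD_k(x)+\eta U(x)/p}{\sum_jz_jD_j(x)+\eta U(x)}\,h_k(x). \tag{1}
$$

Here $U$ is uniform on $\mathcal X$, and the value is $0$ if the denominator vanishes. This is a mixture of experts whose gate has one tunable bias per source. For every $\epsilon'>\epsilon$, some $(z,\eta)$ has loss at most $\epsilon'$ on every source, and hence on every mixture of sources (Mansour et al., 2008).

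The weights matter. Suppose that sources $2,\dots,p$ each put mass $\epsilon$ on a point where their predictors are wrong, while source $1$ puts mass $(p-1)\epsilon$ there and is right. Uniform weights then have absolute loss at least $(p-1)\epsilon/2$ on source $1$. We ask how much of this factor of $p$ an efficient algorithm can remove.

**Definition 1.** In *$C$-MSA*, the distributions, target and predictors are given as tables of rationals, and the loss is the absolute loss. The task is to find $(z,\eta)$ with $\mathcal L(D_k,h_z^\eta)\le C\epsilon$ for all $k$.

The usual way to prove hardness for a fixed-point problem is to simulate gates by nearly tight constraints. When $C$ is large, this meets three obstacles:

1. A weight forced by another weight may be $C$ times smaller, so signals can die out.
2. Most of the weight is unconstrained, and can be used to steer a gadget.
3. Up to $C$ solutions can be superposed, so neighboring gadgets need not describe the same one.

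### 1.1 Dealing with Slack

We do not decode the weights directly. Instead, we view the instance as a game between a player who sends *messages* (points of $\mathcal X$) and a player who answers with *forecasts* of those messages (sources). A weight vector defines a Markov chain that alternates between the two. Passing to a stationary distribution of this chain removes the first obstacle. What remains of the factor $C$ is an additive $O(\log C)$ in two information inequalities.

### 1.2 Introducing Hinted Paths

An additive loss can be amortized. Our messages contain predictions for a string of $T\gg\log C$ bits, one bit for each of $T$ random gates. A forecast responds by generating such a string, applying each gate to the *average* predicted values of its inputs.

An average is easy to corrupt, so we occasionally condition it on a random "hint" from one hidden message. The hints are frequent enough to filter out corruption, but rare enough to add little entropy to the string. This handles the second obstacle. The third is handled by a time-reversal property of Markov chains with bounded information.

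### 1.3 Contributions

Our reduction starts from the following problem.

**Definition 2.** An instance of *$(\Lambda,\delta)$-Circuit* consists of maps $\alpha,\beta:[n]\to[n]$ and explicitly given rational piecewise-linear functions $f_v:[0,1]^2\to[\frac14,\frac34]$, for $v\in[n]$. Each $f_v$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, where $\Lambda\ge1$. The task is to find $\theta\in[0,1]^n$ with

$$
\frac1n\sum_v\big|\theta_v-f_v(\theta_{\alpha(v)},\theta_{\beta(v)})\big|\le\delta .
$$

**Hypothesis 1 (PCP for PPAD).** $(\Lambda,\delta)$-Circuit is PPAD-hard for some constants $\Lambda$ and $\delta>0$.

This follows from the conjecture of Babichenko et al. (2016) that it is PPAD-hard to satisfy all but a small constant fraction of the gates of a generalized circuit to small constant accuracy. To see this, replace each gate by a Lipschitz interpolant, rescale values to $[\frac14,\frac34]$, and apply Markov's inequality. Goldberg and Hollender (2026) report that the conjecture has recently been proved. We have not checked that proof, so we keep the statement as a hypothesis. Our reduction is unconditional.

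**Theorem 1.** *For all constants $\Lambda,\delta$ and $C>1$, there is a polynomial-time reduction from $(\Lambda,\delta)$-Circuit to $C$-MSA. Its instances have Boolean predictors, a constant target, and a value of $\epsilon$ that does not depend on $n$. Under Hypothesis 1, $C$-MSA is therefore PPAD-hard for every constant $C>1$.*

Section 3 turns weights into a stationary process. Section 4 builds the instance and extracts a fixed point. Section 5 assembles the reduction and extends it to the logarithmic loss, to slowly growing factors, and to markets.

## 2 Related Work

Mansour et al. (2008, 2009) introduced rule (1), but gave no algorithm for its weights. Hoffman et al. (2018) identified this as a key question and formulated it, for the squared and cross-entropy losses, as a difference-of-convex program. Their method converges to a stationary point, which they observed to be globally optimal in experiments. Cortes et al. (2021) take a similar approach to a discriminative variant. We know of no published hardness result for computing these weights.

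Our instances can also be read as Leontief exchange economies. Computing their equilibria is PPAD-hard, both exactly (Codenotti et al., 2006) and to inverse-polynomial accuracy (Huang and Teng, 2006). For other families of markets, hardness of approximate clearing is known for a small constant error (Rubinstein, 2018), for errors below $1/11$ (Deligkas et al., 2026), and for errors below $1/3$ (Goldberg and Hollender, 2026). We allow demand to exceed supply by an arbitrary constant factor.

Several of our techniques have antecedents. Spreading a bounded divergence over many coordinates is the basis of parallel repetition (Raz, 1998). Foster et al. (2023) use sequential Bayesian prediction to extract Nash equilibria from sparse correlated ones. Our hints resemble the conditioning step in correlation rounding (Raghavendra and Tan, 2012). Our time-reversal lemma adapts Birkhoff's (1939) minimal-norm proof of the mean ergodic theorem to mutual information.

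### 2.1 Alternative Approaches

The hardness is specific to finding *one* rule of the form (1). For positive $z$, convexity gives $\sum_kz_k\mathcal L(D_k,h_z^0)\le\epsilon$. For losses in $[0,1]$, running multiplicative weights on $z$, as in Chen et al. (2017), therefore yields an average of $O(\xi^{-2}\log p)$ rules with loss at most $\epsilon+\xi$ on every source. The linear-programming "shrinking" step of Cotter et al. (2019) reduces any such average to at most $p+1$ rules. Under Hypothesis 1, Theorem 1 shows that no efficient procedure can reduce it to a single rule while losing only a constant factor, even though an equally good single rule exists.

## 3 Starting Point: Forecasting Networks

All information quantities are in nats. For a finite set $\Omega$, let $\Delta^\circ(\Omega)$ be the set of distributions whose entries are positive multiples of $1/(2|\Omega|)$. Every distribution $\nu$ has a rounding $[\nu]\in\Delta^\circ(\Omega)$ with $[\nu]\ge\nu/2$. To obtain it, give each $o\in\Omega$ exactly $\lfloor|\Omega|\nu(o)\rfloor+1$ units, and give the remaining units to the first element.

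**Definition 3.** A *forecasting network* has finitely many sites $s$, with disjoint finite message sets $M_s$. The *forecasts* at $s$ are the elements of $\Delta^\circ(M_s)$. Each forecast $g$ has a rational *response* distribution $\rho(\cdot\mid g)$ over the messages of other sites. No site holds more than half of all the forecasts.

We may take $C$ to be an integer. A network defines a $C$-MSA instance as follows.

- The points are the messages and one dummy point. The target is identically $1$.
- There is one source for each forecast $g$. Its predictor $h_g$ is $1$ on the dummy point and on the messages of its own site, and $0$ elsewhere.
- For $\ell$ at the site of $g$, fix a rational $d_g(\ell)\in[\frac12\sqrt{g(\ell)},\sqrt{g(\ell)}]$. Set $d_g(\ell)=0$ at other sites.
- With $A=12C$, let $D_g(\ell)=\epsilon\,(A\,d_g(\ell)+\rho(\ell\mid g))$, and put the remaining mass on the dummy point.

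Here $\epsilon=1/(AM+1)$, where $M$ is any upper bound on the sizes $|M_s|$. Every predictor has loss exactly $\epsilon$ on its own source.

**Theorem 2.** *From any solution of this instance, one can compute in polynomial time a stationary Markov chain that alternates between forecasts and messages. A forecast $g$ is followed by a message drawn from $\rho(\cdot\mid g)$. A message $\ell$ is followed by a forecast $G$ at the same site $s$. Moreover,*

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\ell\mid G)\,\|\,G\big)+I(\ell;G\mid s)\le2\ln(4C).
$$

*Proof.* In Appendix A. ∎

Thus a forecast knows little about the particular message it answers, but describes the distribution of that message well. It may still put most of its mass on messages that never arrive. We must design the responses so that this is harmless.

## 4 Fixed Points from Forecasts

Fix an instance of $(\Lambda,\delta)$-Circuit. The network has a small parameter $\gamma$, with $1/\gamma$ an integer, and large integer parameters $T,R,m$. They are chosen in this order in Section 5. From now on, $x$ denotes a bit string.

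### 4.1 Sites

Let $\kappa=\lceil\log_2(2/\gamma)\rceil$. The *input walk* from a node stops with probability $1/2$, and otherwise moves to its $\alpha$- or $\beta$-input at random and repeats. It is stopped after at most $\kappa$ moves.

A *pool* is a list of $m$ nodes. To *sample* from a pool, choose a uniform index in $[m]$ and run the input walk from that entry. If the pool is uniformly random, the sampled node has a law $\omega$ with $\omega(v)\ge1/(2n)$ for all $v$.

There are two types of sites. A *pool site* $c$ is an $R\times T$ array of pools, and a *node site* $S$ is an $R\times T$ array of nodes. Let $\pi(c,S)$ be the joint law in which $c$ is uniform and each node is sampled independently from the pool in its cell.

Under $\pi$, the nodes of $S$ are i.i.d. from $\omega$. To draw $c$ given $S$, choose in each cell a uniform *planted index*, draw that entry from its posterior given the node, and draw all other entries uniformly.

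### 4.2 Messages and Hinted Paths

A *table* is an element of $\Delta^\circ(\{0,1\}^T)$. Every table $a$ satisfies $0\le-\ln a(x)\le T+1$.

A message at a pool site $c$ consists of an array $S$ with $\pi(c,S)>0$, together with one table per row. A message at a node site contains, for each row, a table and a *readout* $r(x_{<i})\in\{0,\gamma,\dots,1\}^2$ for every $i\in[T]$ and every prefix $x_{<i}$.

**Definition 4.** Fix a node site and one of its rows $(v_1,\dots,v_T)$. Let $\nu$ and $\sigma$ be distributions on its messages. The *hinted path* $(X,Y)\sim\Pi(\nu;\sigma)$ is generated by drawing $\ell\sim\nu$ and then, for $i=1,\dots,T$ and with history $h=(X_{<i},Y_{<i})$:

1. drawing a bit $X_i$ with mean $f_{v_i}(\bar r_\sigma(h))$;
2. independently setting $Y_i=\bot$ with probability $1-\gamma$, and otherwise letting $Y_i$ be two independent bits with means $r^\ell(X_{<i})$.

Here

$$
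\bar r_\sigma(h)=\frac{\mathbb E_{\ell\sim\sigma}[\lambda_h(\ell)\,r^\ell(X_{<i})]}{\mathbb E_{\ell\sim\sigma}[\lambda_h(\ell)]},
$$

where $\lambda_h(\ell)$ is the product of the probabilities of the hints in $h$ under $\ell$. If the denominator is zero, set $\bar r_\sigma(h)=(0,0)$.

The following stability bound does not depend on $T$.

**Lemma 1.** *With $\Gamma=1+6\Lambda^2/\gamma$, all message distributions $\nu,\sigma,g$ satisfy*

$$
\mathrm{KL}\big(\Pi(\nu;\sigma)\,\|\,\Pi(g;g)\big)\le\Gamma\big(\mathrm{KL}(\nu\|g)+\mathrm{KL}(\nu\|\sigma)\big).
$$

*Proof.* In Appendix B. ∎

### 4.3 Responses

The tables and readouts below are computed separately for each row.

**At a node site $S$.** Given a forecast $g$, let $Q_g$ be the law of $X$ under $\Pi(g;g)$. Form the table

$$
\Big[\tfrac12\,\mathbb E_{\ell\sim g}\,a^\ell+\tfrac12\,Q_g\Big],
$$

where $a^\ell$ is the table in $\ell$. Draw $c\sim\pi(\cdot\mid S)$, and send $S$ and the new tables to $c$.

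**At a pool site $c$.** Given a forecast $g$, define for every possible value $V$ of the row

$$
a_g(\cdot\mid V)=\Big[\mathbb E_{\ell\sim g}\big(a^\ell\;\big|\;\text{this row of the array in }\ell\text{ equals }V\big)\Big].
$$

Let $\hat a_g(v_{<i},x_{<i},u)$ be the conditional probability that bit $i$ is $1$, given prefix $x_{<i}$, under $a_g(\cdot\mid v_{<i},u,v'_{>i})$, averaged over fresh samples $v'_{>i}$ from their pools. If $u$ cannot be sampled from the $i$th pool, set this value to $0$.

Draw $S\sim\pi(\cdot\mid c)$. For each row $V$ of $S$, send to $S$ the table $a_g(\cdot\mid V)$ and the readouts

$$
r(x_{<i})=\big(\hat a_g(v_{<i},x_{<i},\alpha(v_i)),\ \hat a_g(v_{<i},x_{<i},\beta(v_i))\big),
$$

rounded down to multiples of $\gamma$.

### 4.4 Self-Prediction

Consider the chain of Theorem 2 for this network. Its sites follow the Gibbs sampler for $\pi$. This sampler is irreducible when $m\ge2$, since one round trip can replace all but one entry of each pool arbitrarily. Consecutive sites therefore have joint law $\pi$.

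Each type of site has probability $1/2$. So, conditionally on either type,

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\ell\mid G)\,\|\,G\big)\le B,\qquad I(\ell;G\mid s)\le B,\qquad B:=4\ln(4C). \tag{2}
$$

Fix a row. Let $\ell$ be the stationary message at a node site $S$. Let $V$ be that row of $S$, and let $\sigma_S=\mathrm{law}(\ell\mid S)$. The *canonical path* $(X,Y)$ is generated as in Definition 4, with hints from $\ell$ and with $\sigma=\sigma_S$. The next theorem says that the table in $\ell$ already predicts this path almost optimally.

**Theorem 3.** *For the parameters of Section 5, some row satisfies*

$$
\mathbb E\big[-\ln a^\ell(X)\big]\le H(X\mid V)+2\gamma T. \tag{3}
$$

*Proof.* In Appendix C. ∎

The path is generated by applying gates to predictions. If the predictions are right, they must approximately satisfy the gates. Define

$$
H_\gamma=-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)+\gamma\ln4,\qquad \zeta=\sqrt{H_\gamma+3\gamma}.
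$$

Each hint has entropy at most $H_\gamma$, and $\zeta\to0$ as $\gamma\to0$.

**Theorem 4.** *Suppose that (3) holds for some row, and that $m$ is sufficiently large. Then one can compute from the chain, in polynomial time, a vector $\theta$ whose error in Definition 2 is at most $23\Lambda\zeta$.*

*Proof.* In Appendix D. ∎

## 5 Overall Reduction

**Parameters.** Choose $\gamma$ so that $23\Lambda\zeta\le\delta$, and set

$$
J=2^{18(B+1)/\gamma^2},\quad D=4B+6,\quad T=\Big\lceil\frac{2B\Gamma+4JD+1}{\gamma}\Big\rceil,\quad R=\lceil2B(T+1)^2\rceil .
$$

In the appendices, $\tau$ denotes any error bounded by $2^{O(T)}/\sqrt m$, where the implied constant depends only on $\Lambda$. Choose $m\ge2RT(T+1)$ large enough that each such error is at most $\gamma/2$. None of these parameters depends on $n$.

**Proof of Theorem 1.** A node sampled from a given pool has at most $m2^{\kappa+1}$ possible values. Hence every site has a constant number of messages and forecasts. There are $n^{mRT}+n^{RT}$ sites, and all responses can be computed exactly in polynomial time.

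By taking disjoint copies of the circuit, we may assume that $n$ is large enough that no site holds half of the forecasts. A solution for the union gives a solution for at least one copy. Build the instance of Section 3. Given any solution to it, Theorems 2, 3 and 4 produce a solution to the circuit. ∎

**Logarithmic loss.** Replace each $h_g$ by $(1+h_g)/2$, read as the probability assigned to the correct label. An absolute error $e$ becomes a log loss of $-\ln(1-e/2)\ge e/2$, and each source has loss $\epsilon\ln2$. A factor-$C$ solution for the log loss is thus a factor-$2C$ solution for the absolute loss, so Theorem 1 applies.

**Growing factors.** With $\gamma$ fixed, we have $T=C^{O(1)}$ and may take $m=2^{O(T)}$. Each site has at most $\exp\exp\exp(O(T))$ forecasts. Taking $C$ to be a sufficiently small power of $\ln\ln\ln n$ gives a reduction that runs in time $n^{O(\ln\ln n)}$. Under Hypothesis 1, there is therefore a $c_0>0$ such that no polynomial-time algorithm achieves factor $(\ln\ln\ln p)^{c_0}$, unless PPAD can be solved in time $n^{O(\ln\ln n)}$.

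**Markets.** Regard forecasts as goods and messages as traders. Trader $\ell$ owns $\rho(\ell\mid g)$ units of good $g$, and has Leontief utility with proportions $d_g(\ell)$. Each good has unit supply. Suppose that, at prices $z$, every trader's bundle has positive cost and every demand is at most $C$. In the notation of Appendix A, the demand for $g$ is $\sum_\ell d_g(\ell)u(\ell)$, so (4) gives (5). The rest of the reduction uses only (5). Finding such prices is thus PPAD-hard for every constant $C$, under Hypothesis 1.

**Scope.** The argument needs a loss that grows linearly near its minimum. It makes no claim about the squared loss.

## References

- Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS, 2016.
- G. Birkhoff. The mean ergodic theorem. Duke Math. J., 1939.
- R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NIPS, 2017.
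- B. Codenotti, A. Saberi, K. Varadarajan, Y. Ye. Leontief economies encode nonzero sum two-player games. SODA, 2006.
- C. Cortes, M. Mohri, A. T. Suresh, N. Zhang. A discriminative technique for multiple-source adaptation. ICML, 2021.
- A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. ALT, 2019.
- A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Constant inapproximability for Fisher markets. arXiv:2605.10802, 2026.
- B. Efron, C. Stein. The jackknife estimate of variance. Ann. Statist., 1981.
- D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. ICML, 2023.
- P. Goldberg, A. Hollender. Strengthening the constant inapproximability of Fisher markets. arXiv:2612.38021, 2026.
- J. Hoffman, M. Mohri, N. Zhang. Algorithms and theory for multiple-source adaptation. NeurIPS, 2018.
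- L.-S. Huang, S.-H. Teng. On the approximation and smoothed complexity of Leontief market equilibria. arXiv:cs/0602090, 2006.
- Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation with multiple sources. NIPS, 2008.
- Y. Mansour, M. Mohri, A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. UAI, 2009.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
- A. Rubinstein. Inapproximability of Nash equilibrium. SIAM J. Comput., 2018.

## Appendix A: Proof of the Information Bound

**Proof of Theorem 2.** Let $y\ge0$ be a nonzero vector on $M_s$. The forecast $g=[y^2/\|y\|_2^2]$ has $d_g\ge y/(2\sqrt2\,\|y\|_2)$. Therefore

$$
\|y\|_2\le3\max_{g\in\Delta^\circ(M_s)}\sum_\ell d_g(\ell)y(\ell). \tag{4}
$$

Let $e=1-h_z^\eta$ be the error of the solution. Each source satisfies $A\sum_\ell d_g(\ell)e(\ell)\le C$. By (4), the restriction of $e$ to any site has Euclidean norm at most $1/4$.

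Define

$$
P(\ell)=\sum_gz_gd_g(\ell),\qquad b(\ell)=\sum_gz_g\rho(\ell\mid g).
$$

The unweighted average error of the predictors at any message is at least $1/2$. Since $e(\ell)\le1/4$, this forces $AP(\ell)+b(\ell)>0$. Then $e(\ell)$ is a convex combination of that average and $b(\ell)/(AP(\ell)+b(\ell))$, so the latter is at most $e(\ell)$.

It follows that $P>0$, and that $u:=b/P$ satisfies $u\le\frac43Ae$. Hence

$$
\sum_{\ell\in M_s}u(\ell)^2\le(4C)^2\qquad\text{for every site }s. \tag{5}
$$

Let a message $\ell$ be followed by the forecast $g$ with probability $z_gd_g(\ell)/P(\ell)$. Together with $\rho$, this defines a chain on the support of $z$. Compute a stationary distribution $\mu$ of this chain by linear programming, and let $\bar\mu=\sum_g\mu(g)\rho(\cdot\mid g)$. By Bayes' rule,

$$
\Pr(\ell\mid G=g)=d_g(\ell)\,u(\ell)\cdot\frac{\bar\mu(\ell)}{b(\ell)}\cdot\frac{z_g}{\mu(g)} .
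$$

Squaring, using $d_g^2\le g$, and taking expected logarithms gives

$$
\mathbb E\ln\frac{\Pr(\ell\mid G)}{G(\ell)}+\mathbb E\ln\frac{\Pr(\ell\mid G)}{u(\ell)^2/(4C)^2}
\le2\ln(4C)+2\,\mathrm{KL}(\bar\mu\|b)-2\,\mathrm{KL}(\mu\|z).
$$

The distributions $\bar\mu$ and $b$ are the images of $\mu$ and $z$ under $\rho$. By data processing, the right side is at most $2\ln(4C)$.

The first term on the left is the expected divergence in the statement. By (5), $u^2/(4C)^2$ is a sub-probability measure on each site, so the second term is at least $I(\ell;G\mid s)$. ∎

## Appendix B: Proofs about Hinted Paths

**Proof of Lemma 1.** We may assume that the right side is finite. All expectations are under $\Pi(\nu;\sigma)$. For a prior $\nu'\in\{\nu,\sigma,g\}$, let $\mathcal Y_{\nu'}(h)$ be the posterior predictive law of the next hint.

The laws $\Pi(\nu;\sigma)$ and $\Pi(\nu';\sigma)$ are images of $\nu$ and $\nu'$ under the same channel, and they generate $X_i$ by the same rule. The chain rule and data processing give

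$$
\sum_i\mathbb E\,\mathrm{KL}(\mathcal Y_\nu\|\mathcal Y_{\nu'})\le\mathrm{KL}(\nu\|\nu'). \tag{6}
$$

By Pinsker's inequality, $\mathrm{KL}(\mathcal Y_\nu\|\mathcal Y_{\nu'})\ge2\gamma\|\bar r_\nu-\bar r_{\nu'}\|_\infty^2$. Applying this with $\nu'=\sigma$ and with $\nu'=g$ yields

$$
\sum_i\mathbb E\|\bar r_\sigma-\bar r_g\|_\infty^2\le\frac{\mathrm{KL}(\nu\|\sigma)+\mathrm{KL}(\nu\|g)}{\gamma}.
$$

Now expand $\mathrm{KL}(\Pi(\nu;\sigma)\|\Pi(g;g))$ by the chain rule. The hints contribute at most $\mathrm{KL}(\nu\|g)$, by (6). Bernoulli laws with means $q,q'\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(q-q')^2$. So bit $X_i$ contributes at most $6\Lambda^2\,\mathbb E\|\bar r_\sigma-\bar r_g\|_\infty^2$. Summing proves the claim. ∎

We next show that the canonical path barely depends on other rows, or on nodes it has not yet reached. Fix a row, and let $G^-$ be the pool forecast that sent $\ell$. For a fixed history $h$ before step $i$, both $\lambda_h$ and the readout $r_i=r^\ell(X_{<i})$ are functions of $(G^-,v_{\le i})$.

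The canonical path applies $f_{v_i}$ to $\bar r_i=\mathbb E[\lambda_hr_i\mid S]/\mathbb E[\lambda_h\mid S]$. The *causal path* is generated in the same way, but uses

$$
\tilde r_i=\mathbb E[\lambda_hr_i\mid v_{\le i}]\,/\,\mathbb E[\lambda_h\mid v_{\le i}].
$$

For the causal path, $\tilde r_i=\mathbb E[r_i\mid v_{\le i},X_{<i},Y_{<i}]$. Its first $i$ steps depend only on $(G^-,v_{\le i})$ and fresh randomness.

**Lemma 2.** *For every row:*

- *(a) The laws of $(G^-,S,X,Y)$ for the two paths are within total variation $\tau$.*
- *(b) The canonical path has $I(X;S\mid V)\le\tau$, and $H(X\mid V)$ differs between the two paths by at most $\tau$.*
- *(c) For the causal path, the law of $((v_{<i},X_{<i}),v_i)$ is within total variation $\tau$ of the product of its two marginals.*

*Proof.* We first claim that every $\psi=\psi(G^-,v_{\le i})\in[-1,1]$, with $0\le i\le T$, satisfies

$$
\mathbb E\,\big|\,\mathbb E[\psi\mid S]-\mathbb E[\psi\mid v_{\le i}]\,\big|\le m^{-1/2}. \tag{7}
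$$

Condition on $v_{\le i}$. The pools in all remaining cells have independent uniform entries. Let $\bar\psi$ be the conditional expectation of $\psi$ given these pools. Given the pools, the remaining nodes are independent of $\psi$, so $\mathbb E[\psi\mid S]=\mathbb E[\bar\psi\mid S]$.

Revealing the selected index and entry of each remaining pool can only increase the variance of this conditional expectation. In the orthogonal decomposition of $\bar\psi$ over sets of entries (Efron and Stein, 1981), a nonconstant component survives only if all of its entries are selected. This has probability at most $1/m$. The variance is thus at most $1/m$, which proves (7).

(a) Couple the two paths until they first differ. Given $S$, a history $h$ has canonical probability at most $\mathbb E[\lambda_h\mid S]$. So the probability of first differing just after $h$ is at most

$$
\Lambda\,\mathbb E\big[\mathbb E[\lambda_h\mid S]\,\|\bar r_i-\tilde r_i\|_\infty\big]
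=\Lambda\,\mathbb E\,\big\|\mathbb E[\lambda_h(r_i-\tilde r_i)\mid S]\big\|_\infty\le2\Lambda m^{-1/2}.
$$

The last step applies (7) to both coordinates of $\lambda_h(r_i-\tilde r_i)$, which has mean zero given $v_{\le i}$. There are at most $10^T$ histories.

(b) Apply (7) to the causal probability of each string given $(G^-,V)$, and combine it with (a). The canonical law of $X$ given $S$ is then within expected $\ell_1$ distance $\tau$ of the causal law of $X$ given $V$. By averaging, so is the canonical law of $X$ given $V$.

All these laws give every string probability at least $4^{-T}$. On such laws, divergence is at most $4^T$ times the $\ell_1$ distance, and entropy is $O(T)$-Lipschitz. Since $I(X;S\mid V)$ is at most the expected divergence of $\mathrm{law}(X\mid S)$ from any law depending only on $V$, both claims follow.

(c) Apply (7), with $i-1$ in place of $i$, to the causal probability of each prefix given $(G^-,v_{<i})$. Then average over all nodes other than $v_{\le i}$. ∎

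## Appendix C: Proof of Self-Prediction

### C.1 Time Reversal

**Lemma 3.** *Let $(Z_t)_{t\in\mathbb Z}$ be a stationary finite Markov chain, and let $V$ be a function of the state that is constant in time. Suppose that $I(Z_0;Z_1\mid V)\le B'$. Then there is a random integer $1\le N\le2^{18B'/\gamma^2}$, independent of the chain, such that $(Z_0,Z_N)$ and $(Z_0,Z_{-N})$ are within total variation $\gamma$.*

*Proof.* Let $I_K$ be the minimum of $I(Z_0;Z_N\mid V)$ over independent random $N\in[K]$. This is nonincreasing in $K$ and lies in $[0,B']$. Put $\gamma'=\gamma^2/18$. Some power of two $K\le2^{B'/\gamma'}$ satisfies $I_K-I_{2K}\le\gamma'$.

Let $N$ attain $I_K$. Let $U_0,U_1,U_2$ be states separated by independent copies of $N$, and write $p_1=\mathrm{law}(U_0,U_1)$ and $p_2=\mathrm{law}(U_0,U_2)$. By minimality and data processing,

$$
I_{2K}\le I(U_0;U_2\mid V)\le I_K .
$$

This has two consequences. First, the Markov property gives

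$$
I(U_0;U_1\mid U_2)=I_K-I(U_0;U_2\mid V)\le\gamma'.
$$

Second, the law $\bar p=(p_1+p_2)/2$ corresponds to a random time in $[2K]$, so its conditional mutual information is at least $I_{2K}$. The mutual informations of $p_1,p_2,\bar p$ are divergences from one common reference law. Therefore

$$
\tfrac12\mathrm{KL}(p_1\|\bar p)+\tfrac12\mathrm{KL}(p_2\|\bar p)\le I_K-I_{2K}\le\gamma',
$$

and Pinsker's inequality gives $\mathrm{TV}(p_1,p_2)\le\sqrt{2\gamma'}$.

By the first consequence, we may draw $U_0$ and $U_1$ independently given $U_2$, at a cost of $\sqrt{\gamma'/2}$ in total variation. By the second, we may then draw both from the same conditional law, at a further cost of $\sqrt{2\gamma'}$. The resulting pair is exchangeable. So $p_1$ is within $6\sqrt{\gamma'/2}=\gamma$ of its transpose, which by stationarity is the law of $(Z_0,Z_{-N})$. ∎

### C.2 Proof of Theorem 3

We show that later tables predict $X$ well. By time reversal, earlier tables do too, and they pass this property on to the present one.

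**Step 1: choosing a row.** Write one round trip of the stationary chain as $\ell\to G\to\ell'\to G'$. Here $\ell,G$ are at a node site $S$, and $\ell',G'$ are at a pool site $c$.

The message $\ell'$ contains $S$, so $I(S;G'\mid c)\le B$ by (2). The rows of $S$ are independent given $c$. Hence some row $V$ satisfies $I(V;G'\mid c)\le B/R$, and we fix this row. By Pinsker's inequality, $(G',V)$ is within total variation $\sqrt{B/(2R)}$ of the pair in which $V$ is resampled from its pools.

**Step 2: a chain that keeps the row.** After $G'$, form a new array $S^+$ as follows. Keep the row $V$. In every other cell, sample a node using a uniform index *different from the planted one*. Let $\ell^+$ be the message that $G'$ would send to $S^+$.

Avoiding the planted indices costs at most $RT/m$ in total variation. By Step 1 and stationarity,

$$
\mathrm{TV}\big(\mathrm{law}(\ell^+),\mathrm{law}(\ell)\big)\le\sqrt{B/(2R)}+RT/m\le1/(T+1).
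$$

The two laws have the same $V$-marginal. We *repair* $\ell^+$ by maximal coupling, conditionally on $V$. That is, on an event $F$ of probability at most $1/(T+1)$, we replace it by a fresh message with the same row, drawn from a law that depends only on $V$. The result has exactly the law of $\ell$.

Iterating gives a two-sided stationary chain $(\ell_t,G_t,\ell'_t,G'_t)_{t\in\mathbb Z}$ in which $V$ never changes. Each quadruple has the original law, so (2) still applies.

The new nodes of $S^+$ come from unplanted entries. They are therefore i.i.d. from $\omega$ and independent of $G_0$. The site $S_1$ of $\ell_1$ is determined by $S^+$, the indicator of $F$, and fresh randomness. Thus $I(G_0;S_1\mid V)\le\ln2$, and

$$
I(G_0;G_1\mid V)\le\ln2+I(\ell_1;G_1\mid S_1)\le B+1 .
$$

By data processing, Lemma 3 applies to $Z_t=(\ell_{2t},G_{2t})$ with $B'=B+1$.

Generate the canonical path $(X,Y)$ from $\ell_0$ with fresh randomness, and put $L_t=\mathbb E[-\ln a^{\ell_t}(X)]$. Losses lie in $[0,T+1]$, so there is a random $1\le N\le J$ with

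$$
\mathbb E\,L_{-2N}\le\mathbb E\,L_{2N}+\gamma(T+1). \tag{8}
$$

**Step 3: information about the path.** By Lemma 2(b) and (2),

$$
I(X;G_0\mid V)\le I(X;S_0\mid V)+I(\ell_0;G_0\mid S_0)\le B+1 .
$$

We claim that

$$
I(\ell_t;X\mid G_t)\le B+1\ \ (t\ne0),\qquad I(\ell'_t;X\mid G'_t,V)\le B+1\ \ (\text{all }t). \tag{9}
$$

Everything generated after $G_0$ is independent of $X$ given $G_0$. This proves the first bound for $t>0$ and the second for $t\ge0$.

For $t<0$, the first quantity is zero by the Markov property. For the second, given $(G'_t,V)$, the future depends on $\ell'_t$ only through the new indices. Given the past, each of these is independently uniform on $m-1$ of its $m$ values. Together they carry at most $RT\ln\frac m{m-1}\le1$ nats of information.

**Step 4: losses grow slowly.** We use the Gibbs variational inequality: for distributions $\nu,g$ and positive $\phi$,

$$
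-\ln\mathbb E_g\phi\le\mathbb E_\nu[-\ln\phi]+\mathrm{KL}(\nu\|g).
$$

The table in $\ell'_t$ is at least $\frac14\mathbb E_{\ell\sim G_t}a^\ell$. Take $\nu=\mathrm{law}(\ell_t\mid G_t,X)$, whose expected divergence from $G_t$ is at most $I(\ell_t;X\mid G_t)+B$. For $t\ne0$, (9) gives

$$
\mathbb E[-\ln a^{\ell'_t}(X)]\le L_t+\ln4+2B+1. \tag{10}
$$

Next take $\nu=\mathrm{law}(\ell'_t\mid G'_t,V,X)$, and let $g$ be $G'_t$ conditioned on the row being $V$. Since $V$ is a function of $\ell'_t$, the chain rule and (2) bound the expected divergence by $I(\ell'_t;X\mid G'_t,V)+B$. Rounding costs $\ln2$, and the repair costs at most $(T+1)\Pr(F)\le1$. So, for all $t$,

$$
L_{t+1}\le\mathbb E[-\ln a^{\ell'_t}(X)]+\ln2+2B+2. \tag{11}
$$

Together, (10) and (11) give $L_{t+1}\le L_t+D$ for $t\ne0$.

**Step 5: the next table predicts well.** Given $G_0$, the pair $(X,Y)$ has law $\Pi(\nu;\sigma_{S_0})$, where $\nu=\mathrm{law}(\ell_0\mid G_0)$. By (2), both $\mathbb E\,\mathrm{KL}(\nu\|G_0)$ and $\mathbb E\,\mathrm{KL}(\nu\|\sigma_{S_0})$ are at most $B$. Lemma 1 gives

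$$
\mathbb E[-\ln Q_{G_0}(X)]\le H(X\mid G_0)+2B\Gamma\le H(X\mid V)+2B\Gamma .
$$

The table in $\ell'_0$ is at least $Q_{G_0}/4$. By (11), $L_1\le H(X\mid V)+2B\Gamma+D$.

Finally, apply Step 4 from time $1$ to $2N$, then (8), and then Step 4 from time $-2N$ to $0$:

$$
L_0\le H(X\mid V)+2B\Gamma+4JD+\gamma(T+1)\le H(X\mid V)+2\gamma T .
$$

Since $(\ell_0,X)$ has the original stationary law, this is (3). ∎

## Appendix D: Proof of Decoding

**Proof of Theorem 4.** We work with the causal path throughout. By Lemma 2(a,b), inequality (3) holds for it with $3\gamma T$ in place of $2\gamma T$.

Write $\xi_i=(v_{<i},X_{<i})$. Each value $\xi$ of this context defines a candidate solution

$$
\theta^\xi_v=\Pr(X_i=1\mid\xi_i=\xi,\ v_i=v),\qquad v\in[n].
$$

Every conditioning event here has positive probability. Over all rows and steps there are polynomially many candidates, and each can be computed exactly from the stationary distribution. We output the best one, so it suffices to bound their expected error.

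**The predictions are accurate.** Let $q_i=f_{v_i}(\tilde r_i)$. This is the mean of $X_i$ given $(G^-,S,X_{<i},Y_{<i})$, and it is a function of $(\xi_i,v_i,Y_{<i})$. Let $\theta_i=\theta^{\xi_i}_{v_i}$. Let $a_i$ be the probability that the table $a_{G^-}(\cdot\mid V)$ assigns to bit $i$ being $1$, given $X_{<i}$.

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The chain rule along $v_1,X_1,v_2,X_2,\dots$ gives

$$
\sum_i\mathbb E\,\mathrm{kl}(q_i\|\theta_i)=\sum_iI(X_i;Y_{<i}\mid\xi_i,v_i)\le I(V,X;Y)\le H(Y)\le TH_\gamma .
$$

Also $H(X\mid V)\le\sum_iH(X_i\mid\xi_i,v_i)$. Substituting this into the causal version of (3), and subtracting the expected entropies of the Bernoulli$(q_i)$ laws from both sides, gives

$$
\sum_i\mathbb E\,\mathrm{kl}(q_i\|a_i)\le\sum_i\mathbb E\,\mathrm{kl}(q_i\|\theta_i)+3\gamma T\le T\zeta^2 .
$$

From now on, let $i$ be uniform in $[T]$. Pinsker's inequality yields

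$$
\mathbb E|q_i-\theta_i|\le\zeta,\qquad\mathbb E|a_i-\theta_i|\le2\zeta. \tag{12}
$$

**The readouts are accurate.** Given $(i,G^-,\xi_i)$, the nodes $v_i,\dots,v_T$ are independent samples from their pools. Define

$$
e(u)=\big|\hat a_{G^-}(\xi_i,u)-\theta^{\xi_i}_u\big|\in[0,1].
$$

Averaging over $v_{>i}$ in (12) and using Jensen's inequality gives $\mathbb E\,e(v_i)\le2\zeta$.

Let $K$ be the kernel that moves a node to its $\alpha$- or $\beta$-input at random. The input walk has kernel

$$
W=\sum_{s<\kappa}2^{-s-1}K^s+2^{-\kappa}K^\kappa,
$$

so $WK\le2W+2^{-\kappa}K^{\kappa+1}$ entrywise. Consequently,

$$
\mathbb E\big[e(\alpha(v_i))+e(\beta(v_i))\big]\le4\,\mathbb E\,e(v_i)+2^{1-\kappa}\le8\zeta+\gamma .
$$

Rounding the readouts adds at most $\gamma\le\zeta$. Hence

$$
\mathbb E\,\big\|r_i-\big(\theta^{\xi_i}_{\alpha(v_i)},\theta^{\xi_i}_{\beta(v_i)}\big)\big\|_\infty\le10\zeta .
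$$

The subtracted pair is determined by $(\xi_i,v_i)$. By Jensen's inequality, the same bound holds with $r_i$ replaced by its conditional expectation $\tilde r_i$.

**The gates are satisfied.** Recall that $q_i=f_{v_i}(\tilde r_i)$. The Lipschitz property and (12) give

$$
\mathbb E\,\Big|\theta^{\xi_i}_{v_i}-f_{v_i}\big(\theta^{\xi_i}_{\alpha(v_i)},\theta^{\xi_i}_{\beta(v_i)}\big)\Big|\le\zeta+10\Lambda\zeta\le11\Lambda\zeta .
$$

By Lemma 2(c), we may replace $v_i$ by an independent draw from $\omega$ at a cost of $\tau$. Since $\omega(v)\ge1/(2n)$ for every $v$, the expected error of $\theta^{\xi_i}$ in Definition 2 is at most $22\Lambda\zeta+2\tau\le23\Lambda\zeta$. Some candidate attains this bound. ∎
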